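\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Remark,style=remark]{remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\phim}{\boldsymbol{\phi}_m}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\dmu}{\widehat{\bmu}_p-\widehat{\bmu}_q}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ha}{\widehat{\mathbf{a}}}
\newcommand{\Hme}{\mathcal{H}_{m,\epsilon}}
\newcommand{\Lme}{\mathcal{L}_{m,\epsilon,B}}

\title{On a short proof of the learning bound for\\ moment-based domain adaptation}
\author{Claude}
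\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment-based domain adaptation transfers a classifier between two distributions that approximately share finitely many moments.
Zellinger, Moser and Saminger-Platz bounded the resulting target risk for smooth densities of nearly maximal entropy, using the approximation theory of exponential families.
We give a short, elementary proof of their theorem.
It compares the source and target densities with two linear perturbations of their average, and it uses neither exponential families nor approximation theory.
The proof needs no assumption on derivatives and yields smaller constants.
\end{abstract}

\section{Motivation}
\label{sec:motivation}

A classifier is often trained on data with one density $p$ and applied to data with another density $q$.
A common remedy is to choose a representation of the data in which the first few moments of the two samples nearly agree~\cite{cmd}.
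Agreement of moments alone guarantees little.
Zellinger, Moser and Saminger-Platz~\cite{zms} proved that it does control the target risk if $p$ and $q$ are smooth and each has almost the largest entropy that its moments allow.

Their proof connects $p$ to $q$ through four maximum entropy densities, two for the true moments and two for the sample moments.
These densities are defined implicitly.
Most of the effort goes into showing that they exist, stay away from zero and depend stably on the moments.
This takes the results of Barron and Sheu~\cite{barron} on information projections, the estimates of Cox~\cite{cox} for Legendre expansions, and three inductions for the constants.
We therefore ask: \emph{can the bound be derived from the entropy condition without analyzing any maximum entropy density?}

It can, because a density of nearly maximal entropy may be compared with \emph{any} density that has the same moments.
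We are free to choose a convenient one.
In one dimension, let $s=(p+q)/2$ and let $g$ be the orthogonal projection in $L^2(s)$ of $(p-q)/(p+q)$ onto the polynomials of degree at most $m$.
Then $(1+g)s$ has the first $m$ moments of $p$, and $(1-g)s$ has those of $q$.
If $|g|\leq 1$, both are densities, and their average is again $s$.
A comparison of entropies then gives
\[
\norm{p-q}_{L^1}^2\leq 8\int g^2 s+8\epsilon,
\]
where $\epsilon$ bounds the entropy deficits of $p$ and $q$.
In higher dimensions we do the same with each marginal.
Chebyshev's and Markov's inequalities take care of the passage to sample moments.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} lists the standard facts we use.
Section~\ref{sec:problem} states the theorem of~\cite{zms}, Section~\ref{sec:approach} presents the approach, and Section~\ref{sec:main} gives a strengthened form of the theorem.
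Section~\ref{sec:application} revisits a numerical example, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Ben-David et al.~\cite{bendavid} bound the target risk by the source risk, a distance between the domains and the best joint risk in the model class.
Together with the theory of Vapnik and Chervonenkis~\cite{vc}, this reduces the problem to an estimate of $\norm{p-q}_{L^1}$.

Zellinger, Moser and Saminger-Platz~\cite{zms} obtain such an estimate from moments and entropy.
The setting, the theorem and the use of this reduction are theirs.
Zellinger's thesis~\cite[Chapter~3]{thesis} also proceeds through maximum entropy densities, and we know of no other proof.

Straszak and Vishnoi~\cite{straszak} study the stability of maximum entropy distributions on finite sets.
Tian~\cite[Proposition~4.2]{tian} bounds the distance from a quantum state to a maximum entropy state by an entropy gap and a moment mismatch.
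That bound involves the Lagrange multipliers and the square root of the mismatch, whereas an explicit linear bound is needed here.

Csisz\'ar~\cite{csiszar} compares two near-minimizers of relative entropy with their midpoint in his existence proof for information projections.
The quantity that arises is now called the Jensen--Shannon divergence~\cite{lin}.
Keevash and Long~\cite[Section~2.2]{keevash} use subadditivity and strict concavity of entropy for a related stability statement.
When the moments of $p$ and $q$ coincide, our Lemma~\ref{lem:entropy} is essentially Csisz\'ar's argument.

Two further devices are borrowed.
Matching prescribed moments by a linear reweighting is the calibration method of Deville and S\"arndal~\cite{deville}.
The polynomial inequality in Eq.~\eqref{eq:sup}, and the idea of normalizing polynomials with respect to the sampled density before taking second moments, appear in Barron and Sheu~\cite{barron}.

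Our contribution is to extend the midpoint argument to unequal moments by reweighting the midpoint in two opposite directions, and to show that this replaces all of the approximation theory in~\cite{zms}.

\section{Notations and Preliminaries}
\label{sec:prelim}

Densities are taken with respect to Lebesgue measure on $[0,1]^N$ or $[0,1]$, and $p_1,\ldots,p_N$ are the marginals of $p$.
We write $\mathbb{R}_m[x]$ for the polynomials of degree at most $m$ and put $\norm{w}_{L^2(p)}^2=\int w^2p$.
A $k$-sized sample $X_p$ consists of $k$ independent points with density $p$.
Logarithms are natural, and the usual measurability conventions for function classes are in force.

\subsection{Statistical Learning Theory and Domain Adaptation}
\label{subsec:learning}

Let $\F$ be a class of functions $[0,1]^N\to\{0,1\}$ with VC-dimension $d$, where $1\leq d\leq k$ (see Remark~\ref{rem:d}).
Let $l_p,l_q:[0,1]^N\to[0,1]$ be labeling functions.
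We abbreviate
\begin{gather*}
\widehat R(f)=\frac1k\sum_{\x\in X_p}|f(\x)-l_p(\x)|,\qquad
\Gamma=\sqrt{\frac4k\Big(d\log\frac{2ek}{d}+\log\frac4\delta\Big)},\\
\lambda^*=\inf_{f'\in\F}\big(\E_p[|f'-l_p|]+\E_q[|f'-l_q|]\big).
\end{gather*}
We use two classical inequalities~\cite{bendavid,vc}, whose constants are verified in Subsection~\ref{subsec:proof_classical}.
Every $f\in\F$ satisfies
\begin{equation}
\label{eq:da}
\E_q[|f-l_q|]\leq\E_p[|f-l_p|]+\tfrac12\norm{p-q}_{L^1}+\lambda^*,
\end{equation}
and, for $\delta\in(0,1)$, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:vc}
\E_p[|f-l_p|]\leq\widehat R(f)+\Gamma\qquad\text{for all }f\in\F.
\end{equation}

\subsection{Polynomials and Moments}
\label{subsec:moments}

Fix $\phim=(\phi_1,\ldots,\phi_{mN})^{\mathrm T}$ such that $1,\phi_1,\ldots,\phi_{mN}$ is an orthonormal basis of the subspace $\mathbb{R}_m[x_1]+\cdots+\mathbb{R}_m[x_N]$ of $L^2([0,1]^N)$.
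The moments and sample moments of $p$ are
\[
\bmu_p=\int\phim\,p,\qquad \widehat{\bmu}_p=\frac1k\sum_{\x\in X_p}\phim(\x).
\]
Let $\eta_0=1,\eta_1,\ldots,\eta_m$ be the orthonormal Legendre polynomials on $[0,1]$.
One choice of $\phim$ consists of the functions $\eta_j(x_i)$ with $1\leq i\leq N$ and $1\leq j\leq m$.
Any other choice differs from it by an orthogonal matrix.
Euclidean norms of moment differences may therefore be computed in this basis.

The classical bound $|\eta_j|\leq\sqrt{2j+1}$ on $[0,1]$, the identity $\sum_{j=0}^m(2j+1)=(m+1)^2$ and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:sup}
\norm{w}_\infty\leq(m+1)\norm{w}_{L^2}\qquad\text{for all }w\in\mathbb{R}_m[x].
\end{equation}

\subsection{Entropy}
\label{subsec:entropy}

Let $h(p)=-\int p\log p$ and $D(p\Vert q)=\int p\log(p/q)$, with $0\log0=0$.
Bounded densities on the cube have finite entropy.
We need two textbook facts~\cite{cover}.
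The first is Pinsker's inequality, $\norm{p-q}_{L^1}^2\leq2D(p\Vert q)$.
The second is subadditivity, $h(p)\leq\sum_ih(p_i)$, with equality for product densities.
Moreover, if $p$ and $q$ are bounded densities with average $s$, then expanding the logarithms shows that
\begin{equation}
\label{eq:midpoint}
D(p\Vert s)+D(q\Vert s)=2h(s)-h(p)-h(q).
\end{equation}
Finally, $h_{\phim}(p)$ denotes the supremum of $h(r)$ over all densities $r$ with $\bmu_r=\bmu_p$.
We never use that it is attained.

\section{Formal Problem Statement}
\label{sec:problem}

For $m\geq2$ and $\epsilon\geq0$, the class $\Hme$ of~\cite{zms} consists of the densities $p$ on $[0,1]^N$ with
\begin{itemize}
\item[(A1)] $h_{\phim}(p)-h(p)\leq\epsilon$,
\item[(A2)] $\norm{\log p}_\infty\leq(3m-6)/2$,
\item[(A3)] $\norm{\partial_{x_i}^m\log p_i}_{L^2}\leq5^{m-4}$ for $i=1,\ldots,N$.
\end{itemize}
Our task is to prove the main result of that paper.

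\begin{restatable}[Zellinger, Moser and Saminger-Platz]{theorem}{thmsource}
\label{thm:source}
Let $p,q\in\Hme$, $\delta\in(0,1)$, $C=2e^{(3m-1)/2}$ and $k\geq4C^2(m+1)^2m/\delta$.
With probability at least $1-\delta$ over $k$-sized samples $X_p$ and $X_q$, the condition $\norm{\dmu}_1\leq(2(m+1)eC)^{-1}$ implies that all $f\in\F$ satisfy
\[
\E_q[|f-l_q|]\leq\widehat R(f)+\Gamma+\lambda^*+\sqrt{2eC}\norm{\dmu}_1+\sqrt{8C}\sqrt{\frac{Nm}{k\delta}}+\sqrt{8\epsilon}.
\]
\end{restatable}

\begin{remark}
\label{rem:d}
The convention $d\leq k$ belongs to this form of the VC bound and is tacit in~\cite{zms}.
For $k<d\leq5k$ the theorem holds trivially, since $\Gamma>1$.
Some restriction is necessary, as the following example shows.
Take $p=q=l_p=l_q=1$, $\epsilon=0$ and $d=\lfloor2ek\rfloor$, and let $\F$ consist of the constant $1$ and the indicators of sets with fewer than $d$ points.
The indicator of $X_p$ has target risk $1$, while the right-hand side above tends to $0$ in probability as $k\to\infty$.
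\end{remark}

\section{Approach by Reweighting the Midpoint}
\label{sec:approach}

The argument uses only (A1) and a lower bound on the marginals, so we work in a larger class.

\begin{definition}
For $m\geq1$, $\epsilon\geq0$ and $B\geq1$, let $\Lme$ be the set of bounded densities $p$ on $[0,1]^N$ that satisfy (A1) and have $p_i\geq1/B$ almost everywhere for all $i$.
\end{definition}

\subsection{From High Entropy to $L^1$-Similarity}
\label{subsec:l1}

Let $p,q\in\Lme$ and $s=(p+q)/2$.
The form $(w,w')\mapsto\int ww's_i$ is an inner product on $\mathbb{R}_m[x]$.
Hence there is a unique $g_i\in\mathbb{R}_m[x]$ with
\begin{equation}
\label{eq:g}
\int w\,g_i\,s_i=\frac12\int w\,(p_i-q_i)\qquad\text{for all }w\in\mathbb{R}_m[x].
\end{equation}
We put
\[
a_i=\norm{g_i}_{L^2(s_i)},\qquad\ba=(a_1,\ldots,a_N)^{\mathrm T},\qquad\tau=\frac{1}{(m+1)\sqrt B}.
\]
The number $a_i$ measures the moment mismatch in coordinate $i$.
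The threshold $\tau$ is chosen so that $a_i\leq\tau$ makes the two functions $(1\pm g_i)s_i$ nonnegative.
Testing (A1) against their products over $i$ gives the key estimate.

\begin{restatable}{lemma}{lementropy}
\label{lem:entropy}
Let $p,q\in\Lme$. If $a_i\leq\tau$ for all $i$, then $\norm{p-q}_{L^1}^2\leq8\norm{\ba}_2^2+8\epsilon$.
\end{restatable}

\subsection{From Sample Moments to $L^1$-Similarity}
\label{subsec:sample}

Each $a_i$ is the difference between the means of a single polynomial under $p$ and $q$.
Replacing these means by sample means leads to the next lemma.

\begin{restatable}{lemma}{lemsample}
\label{lem:sample}
Let $p,q\in\Lme$. There is a random vector $\ha=(\widehat a_1,\ldots,\widehat a_N)^{\mathrm T}$, determined by $p$, $q$ and the $k$-sized samples $X_p$, $X_q$, such that
\[
\E\big[(\widehat a_i-a_i)^2\big]\leq\frac1k\quad\text{for all }i
\qquad\text{and}\qquad
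\norm{\ha}_2\leq\frac{\sqrt B}{2}\norm{\dmu}_2.
\]
\end{restatable}

The hypothesis of Lemma~\ref{lem:entropy} does not depend on the samples.
If it fails, then it fails in some fixed coordinate, and that coordinate alone makes close sample moments unlikely.
So no union bound over the coordinates is needed, and the sample size condition below is free of $N$.

\begin{restatable}{theorem}{thmlone}
\label{thm:l1}
Let $p,q\in\Lme$, $\delta\in(0,1)$ and $k\geq8B(m+1)^2/\delta$. With probability at least $1-\delta/2$,
\[
\norm{\dmu}_2\leq\frac{1}{B(m+1)}
\quad\implies\quad
\norm{p-q}_{L^1}\leq\sqrt{2B}\norm{\dmu}_2+4\sqrt{\frac{N}{k\delta}}+\sqrt{8\epsilon}.
\]
\end{restatable}

\section{Main Result on Learning Bounds}
\label{sec:main}

Inserting Theorem~\ref{thm:l1} into the two classical inequalities gives the learning bound.

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
Let $p,q\in\Lme$, $\delta\in(0,1)$ and $k\geq8B(m+1)^2/\delta$.
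With probability at least $1-\delta$ over $k$-sized samples $X_p$ and $X_q$, the condition $\norm{\dmu}_2\leq(B(m+1))^{-1}$ implies that all $f\in\F$ satisfy
\[
\E_q[|f-l_q|]\leq\widehat R(f)+\Gamma+\lambda^*+\sqrt{\frac B2}\norm{\dmu}_2+2\sqrt{\frac{N}{k\delta}}+\sqrt{2\epsilon}.
\]
\end{restatable}

Theorem~\ref{thm:source} follows on taking $B=e^{(3m-6)/2}$, see Subsection~\ref{subsec:proof_main}.
Theorem~\ref{thm:main} says more in several respects.
It does not assume (A3), and an upper bound on the densities does not enter the constants.
The required sample size is linear in $B$ rather than quadratic.
The sampling term $2\sqrt{N/(k\delta)}$ depends on neither $B$ nor $m$.

A factor of two in each of the last three terms is due only to the constant $\frac12$ in Eq.~\eqref{eq:da}, where~\cite{zms} uses $1$.
The other gains come from Theorem~\ref{thm:l1}.

\section{Application to Unsupervised Domain Adaptation}
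\label{sec:application}

In the example of~\cite[Section~7]{zms}, the data are mapped into $[0,1]^N$ and $m=5$ moments per coordinate are aligned.
We regard the map as fixed independently of the samples and call the latent densities $p$ and $q$.
They are assumed to satisfy (A1) and $\norm{\log p}_\infty,\norm{\log q}_\infty\leq5$, and the confidence level is $0.8$.

Theorem~\ref{thm:main} applies with $B=e^5$ and $\delta=0.2$.
For $k\geq2.2\cdot10^5$, with probability at least $0.8$, the condition $\norm{\dmu}_2\leq1.1\cdot10^{-3}$ implies
\[
\E_q[|f-l_q|]\leq\widehat R(f)+\Gamma+\lambda^*+8.7\norm{\dmu}_2+4.5\sqrt{N/k}+\sqrt{2\epsilon}.
\]
The corresponding bound in~\cite{zms} requires $k\geq6.3\cdot10^9$, a moment difference of at most $2.3\cdot10^{-5}$ and a bound on fifth derivatives.
Its coefficients are $84.6$ and $513$ in place of $8.7$ and $4.5$.

\section{Proofs}
\label{sec:proofs}

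\subsection{Proofs of Subsection~\ref{subsec:learning} on the Classical Inequalities}
\label{subsec:proof_classical}

Both arguments are standard. We include them to confirm the constants for labels in $[0,1]$.

\begin{proof}[Proof of Eq.~\eqref{eq:da}]
For $f'\in\F$ we have $\int|f-f'|(q-p)=\int\big(|f-f'|-\frac12\big)(q-p)\leq\frac12\norm{p-q}_{L^1}$. Therefore
\begin{align*}
\E_q[|f-l_q|]&\leq\E_q[|f-f'|]+\E_q[|f'-l_q|]\\
&\leq\E_p[|f-l_p|]+\E_p[|f'-l_p|]+\tfrac12\norm{p-q}_{L^1}+\E_q[|f'-l_q|].
\end{align*}
Take the infimum over $f'$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:vc}]
We use three results from~\cite[Chapter~3]{mohri}.
Write $X_p=\{\x_1,\ldots,\x_k\}$, let $\sigma_1,\ldots,\sigma_k$ be independent uniform signs, and put $\mathfrak R=\E\big[\sup_{f\in\F}\frac1k\sum_t\sigma_t|f-l_p|(\x_t)\big]$.
The Rademacher bound for $[0,1]$-valued losses states that, with probability at least $1-\delta/2$,
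\[
\E_p[|f-l_p|]\leq\widehat R(f)+2\mathfrak R+\sqrt{\log(2/\delta)/(2k)}\qquad\text{for all }f\in\F.
\]
Subtracting $\frac12$ from every loss leaves $\mathfrak R$ unchanged.
The shifted loss vectors have Euclidean norm at most $\sqrt k/2$, and by Sauer's lemma there are at most $(ek/d)^d$ of them.
Massart's lemma states that $\E[\max_{\mathbf v\in A}\sum_t\sigma_tv_t]\leq\max_{\mathbf v\in A}\norm{\mathbf v}_2\sqrt{2\log|A|}$ for finite $A\subset\mathbb R^k$.
Hence $2\mathfrak R\leq\sqrt{2d\log(ek/d)/k}$.
Since $\sqrt x+\sqrt y\leq\sqrt{2x+2y}$, the two error terms add up to at most $\Gamma$.
\end{proof}

\subsection{Proof of Subsection~\ref{subsec:l1} on High Entropy and $L^1$-Similarity}

\lementropy*

\begin{proof}
Eq.~\eqref{eq:sup} and $s_i\geq1/B$ give $\norm{g_i}_\infty\leq(m+1)\sqrt B\,a_i\leq1$.
So the functions
\[
r_i^+=(1+g_i)s_i,\qquad r_i^-=(1-g_i)s_i
\]
are bounded and nonnegative, and their average is $s_i$.
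By Eq.~\eqref{eq:g},
\[
\int w\,r_i^+=\int w\,p_i\quad\text{and}\quad\int w\,r_i^-=\int w\,q_i\qquad\text{for all }w\in\mathbb{R}_m[x].
\]
The choice $w=1$ shows that $r_i^+$ and $r_i^-$ are densities.
Every entry of $\phim$ is a sum of univariate polynomials, so $\prod_ir_i^+(x_i)$ has the moments $\bmu_p$ and $\prod_ir_i^-(x_i)$ has the moments $\bmu_q$.
Now (A1) and subadditivity yield
\[
h(p)\geq\sum_ih(r_i^+)-\epsilon,\qquad h(q)\geq\sum_ih(r_i^-)-\epsilon,\qquad h(s)\leq\sum_ih(s_i).
\]
We apply Pinsker's inequality, with $\norm{p-s}_{L^1}=\norm{q-s}_{L^1}=\frac12\norm{p-q}_{L^1}$, and use Eq.~\eqref{eq:midpoint} before and after inserting these three estimates:
\begin{align*}
\tfrac14\norm{p-q}_{L^1}^2
&\leq D(p\Vert s)+D(q\Vert s)=2h(s)-h(p)-h(q)\\
&\leq2\epsilon+\sum_i\big(2h(s_i)-h(r_i^+)-h(r_i^-)\big)\\
&=2\epsilon+\sum_i\int\big((1+g_i)\log(1+g_i)+(1-g_i)\log(1-g_i)\big)s_i\\
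&\leq2\epsilon+2\sum_i\int g_i^2s_i=2\epsilon+2\norm{\ba}_2^2.
\end{align*}
The last inequality is $\log(1+t)\leq t$.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:sample} on Sample Moments and $L^1$-Similarity}

\lemsample*

\begin{proof}
Write $g_i=a_iu_i$ with $u_i\in\mathbb{R}_m[x]$ and $\norm{u_i}_{L^2(s_i)}=1$, taking $u_i=1$ if $a_i=0$.
Let $U_i$ and $V_i$ be the averages of $u_i(x_i)$ over $\x\in X_p$ and over $\x\in X_q$, and define $\widehat a_i=(U_i-V_i)/2$.
Eq.~\eqref{eq:g} with $w=u_i$ says that $\E[\widehat a_i]=a_i$, and
\[
\Var(\widehat a_i)\leq\frac{\Var(U_i)+\Var(V_i)}{2}\leq\frac1{2k}\int u_i^2(p_i+q_i)=\frac1k.
\]
For the second claim, expand $u_i=\sum_{j=0}^mc_{ij}\eta_j$.
Since $s_i\geq1/B$, we have $\sum_jc_{ij}^2=\int u_i^2\leq B$.
Let $\Delta_{ij}$ be the average of $\eta_j(x_i)$ over $X_p$ minus its average over $X_q$.
Then $\Delta_{i0}=0$, and the Cauchy--Schwarz inequality gives
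\[
4\norm{\ha}_2^2=\sum_{i=1}^N\Big(\sum_{j=1}^mc_{ij}\Delta_{ij}\Big)^2\leq B\sum_{i=1}^N\sum_{j=1}^m\Delta_{ij}^2=B\norm{\dmu}_2^2.\qedhere
\]
\end{proof}

\thmlone*

\begin{proof}
Suppose first that $a_i>\tau$ for some $i$, and fix this $i$.
By Lemma~\ref{lem:sample}, the premise of the implication forces $|\widehat a_i|\leq\tau/2$ and hence $|\widehat a_i-a_i|>\tau/2$.
By Chebyshev's inequality, this has probability at most $4/(k\tau^2)=4B(m+1)^2/k\leq\delta/2$.
So the implication holds vacuously with probability at least $1-\delta/2$.

Otherwise Lemma~\ref{lem:entropy} applies, and with Lemma~\ref{lem:sample} it gives
\[
\norm{p-q}_{L^1}\leq\sqrt8\norm{\ba}_2+\sqrt{8\epsilon}\leq\sqrt{2B}\norm{\dmu}_2+\sqrt8\norm{\ha-\ba}_2+\sqrt{8\epsilon}.
\]
Since $\E\big[\norm{\ha-\ba}_2^2\big]\leq N/k$, Markov's inequality shows that $\norm{\ha-\ba}_2^2\leq2N/(k\delta)$ with probability at least $1-\delta/2$.
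\end{proof}

\begin{remark}
With true means in place of sample means, the last step in the proof of Lemma~\ref{lem:sample} reads $4\norm{\ba}_2^2\leq B\norm{\bmu_p-\bmu_q}_2^2$.
Lemma~\ref{lem:entropy} then gives
\[
\norm{\bmu_p-\bmu_q}_2\leq\frac{2}{B(m+1)}
\quad\implies\quad
\norm{p-q}_{L^1}^2\leq2B\norm{\bmu_p-\bmu_q}_2^2+8\epsilon.
\]
This contains the bound for true moments in~\cite[Subsection~5.3]{zms}.
\end{remark}

\subsection{Proofs of Section~\ref{sec:main} on Learning Bounds}
\label{subsec:proof_main}

\thmmain*

\begin{proof}
With probability at least $1-\delta$, both Eq.~\eqref{eq:vc} and the implication in Theorem~\ref{thm:l1} hold.
Insert them into Eq.~\eqref{eq:da}.
\end{proof}

\thmsource*

\begin{proof}
Put $B=e^{(3m-6)/2}\geq1$.
By (A2), every density in $\Hme$ lies between $1/B$ and $B$, and so do its marginals.
Thus $\Hme\subseteq\Lme$.
Since $C=2e^{5/2}B\geq2B\geq2$, we have
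\[
4C^2m\geq8B,\qquad\frac{1}{2eC}\leq\frac1B,\qquad\sqrt{B/2}\leq\sqrt{2eC},\qquad2\leq\sqrt{8Cm}.
\]
Recall also that $\norm{\cdot}_2\leq\norm{\cdot}_1$.
By the first two inequalities, the conditions on $k$ and on the sample moments imply those of Theorem~\ref{thm:main}.
By the last two, the bound of Theorem~\ref{thm:main} is at most the one claimed.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Beyond the two classical inequalities of learning theory, the bound of Zellinger, Moser and Saminger-Platz rests on one entropy comparison and one variance computation.
Smoothness serves in~\cite{zms} to control the maximum entropy densities, and it becomes unnecessary once those densities are avoided.

The smallness conditions on the moment difference and on $1/k$ enter our proof of Theorem~\ref{thm:l1} only to keep $(1\pm g_i)s_i$ nonnegative.
We leave open whether they can be removed without increasing the order $\sqrt B$ of the coefficient.

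\end{document}
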